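# Single-Beam Waveforms Are Information-Optimal for Occupancy Sensing in Line-of-Sight ISAC with Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many spatial streams an integrated sensing and communication (ISAC) transmitter should use to detect a reflector at an unknown angle. The setting is the occupancy model of Bakhshizadeh Mohajer, Dytso, Tuninetti, and Barletta, with half-wavelength uniform linear arrays, one line-of-sight user, and a sum-power constraint. For the sensing information that enters their rate–distortion bound (RDB), the answer is one. Every waveform has a version of rank at most one with the same energy, beampattern, and signal at the user, and this version carries at least as much information about occupancy. This holds at every signal-to-noise ratio (SNR), for every angle prior, and for every circularly symmetric reflection coefficient of finite positive variance. If the angle prior has no atoms, the gain is strict for every waveform of rank two or more. Single-beam inputs therefore generate the whole RDB outer region, as well as the capacity–distortion regions under logarithmic and squared-error loss. For error probability we prove less. Single beams are optimal within a factor $e/(e-1)$, and exactly optimal with one sensing antenna. For a Gaussian reflector and any rate below capacity, they also attain the leading term of the high-sensing-SNR tradeoff, which we determine.

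## I. Introduction

In ISAC, one transmitted signal both carries data and probes the environment. Its performance limits are described by a region of achievable rate and distortion pairs [2], [3]. Bakhshizadeh Mohajer, Dytso, Tuninetti, and Barletta [1] bound this region through the sensing information of each waveform realization,

$$I_{\rm s}(\mathbf x)\triangleq I(A;\mathbf Y_{\rm s}\mid \mathbf X=\mathbf x).$$

In their first application, $A$ indicates whether a room is occupied, and the occupant's angle is an unknown nuisance variable.

Their computable converses see the sensing waveform only through its beampattern. Their achievable schemes send one stream to the user and $M-1$ further streams in the orthogonal directions. However, the beampattern does not determine $I_{\rm s}(\mathbf x)$. The occupied-state likelihood is a mixture over angles, so it also depends on how the echoes from different angles are correlated.

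This raises a question: *for a given beampattern and a given signal at the user, do additional streams reveal more about occupancy?* We show that in this model they never do. For a non-atomic angle prior, they reveal strictly less.

### A. Prior Work

Orthogonal waveforms enlarge the virtual aperture of a colocated multiple-input multiple-output (MIMO) radar [4]. It is also a familiar heuristic that searching more resolution cells makes detection harder. Our main theorem gives this heuristic an exact form for overlapping cells, arbitrary priors, and finite SNR.

The closest rank-reduction results use other sensing criteria. Karipidis, Sidiropoulos, and Luo [5] used spectral factorization to obtain rank-one multicast beamformers for a uniform linear array (ULA). Hua, Xu, and Han [6] showed that, under beampattern criteria, dedicated radar signals are unnecessary for line-of-sight (LoS) users that do not cancel them. Lemma 1 below is the same factorization device. Attiah and Yu [7] bound the number of beamformers for the Bayesian Cramér–Rao bound and for criteria that depend on a given number of quadratic terms. When detection performance is governed by the illumination of a single target location, a dedicated sensing waveform gives no gain [8] and optimal waveforms have rank one [9].

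Those reductions preserve or increase the quadratic terms on which the criterion depends. Here the reduction changes the statistical experiment, and two mixture likelihoods must be compared. We are not aware of an earlier comparison of this kind.

Our tool belongs to the family of Gaussian comparison inequalities that includes Šidák's [10]. It adapts the Laplace-transform and principal-minor argument by which Royen [11] proved the Gaussian correlation inequality. We combine it with Oppenheim's determinant inequality [12].

### B. Contributions and Outline

The results assume half-wavelength ULAs, one LoS user, and a sum-power constraint.

- In Section II, we prove that the single-beam version of a waveform does not decrease $I_{\rm s}$, either Kullback–Leibler divergence, or any Chernoff divergence. We deduce that single-beam inputs suffice for the RDB region and for the exact regions under logarithmic and squared-error loss. For non-atomic angle priors, they are also necessary for Pareto optimality.
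- In Section III, we show that the gain can be arbitrarily large. We also show that the gain in divergence equals the loss in information about the angle.
- In Section IV, we treat error probability. Single beams lose at most a factor $e/(e-1)$, and nothing with one sensing antenna. For a Gaussian reflector, we find the high-SNR tradeoff below capacity and compare low-SNR slopes for equiprobable hypotheses. Exact optimality for error probability with several sensing antennas at finite SNR remains open.

### C. Notation

Bold letters denote vectors and matrices. We write $\mathbf x^\dagger$ for the Hermitian transpose, $\|\mathbf x\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The principal submatrix of $\boldsymbol\Sigma$ indexed by $J$ is $\boldsymbol\Sigma_J$. Information is measured in nats. The binary entropy function is $H_2$, and $H_2^{-1}$ takes values in $[0,1/2]$.

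## II. Occupancy Model and Main Comparison

### A. System Model

We use the model of [1, Sec. IV]. Let $A\sim\operatorname{Bern}(p)$ with $0<p<1$, and let the angle $\Theta$ have an arbitrary law $P_\Theta$ on $[-\pi/2,\pi/2]$. With $\psi=\pi\sin\theta$, the transmit steering vector is

$$\mathbf v(\theta)=\frac1{\sqrt M}\big[1,e^{j\psi},\dots,e^{j(M-1)\psi}\big]^{\mathsf T}.$$

The receive steering vector $\mathbf u(\theta)\in\mathbb C^{N_{\rm s}}$ is defined in the same way. The transmitted block $\mathbf X\in\mathbb C^{M\times T}$ has a law in

$$\mathcal F=\{P_{\mathbf X}:\mathbb E\|\mathbf X\|_F^2\le\mathcal E\},\qquad \mathcal E=MTP_0 .$$

After the known static response is subtracted and the sensing noise is normalized, the observations are

$$\mathbf Y_{\rm s}=A\,\alpha\,\mathbf u(\Theta)\mathbf v^\dagger(\Theta)\mathbf X+\mathbf Z_{\rm s},\qquad
\mathbf Y_{\rm c}=\alpha_{\rm c}\mathbf u_{\rm c}\mathbf v^\dagger(\varphi)\mathbf X+\mathbf Z_{\rm c}. \tag{1}$$

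The entries of $\mathbf Z_{\rm s}$ and $\mathbf Z_{\rm c}$ are i.i.d. $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma_{\rm c}^2)$, respectively. The user lies in a known direction $\varphi$ of the same transmit array, and $\mathbf u_{\rm c}$ is a fixed unit vector. The user knows $\alpha_{\rm c}\sim\mathcal{CN}(0,1)$. The sensing receiver knows $\mathbf X$ but not $(\Theta,\alpha)$. All random quantities on the right-hand sides of (1) are independent.

We allow any circularly symmetric $\alpha$ with $0<\gamma\triangleq\mathbb E|\alpha|^2<\infty$. The case $\alpha\sim\mathcal{CN}(0,\gamma)$ considered in [1] is called a *Gaussian reflector*. The communication rate is

$$R(P_{\mathbf X})=\tfrac1T I(\mathbf X;\mathbf Y_{\rm c}\mid\alpha_{\rm c}).$$

### B. Single-Beam Versions of a Waveform

**Definition 1 (Single-beam version).** The beampattern of $\mathbf x$ is $B_{\mathbf x}(\theta)=\|\mathbf v^\dagger(\theta)\mathbf x\|^2$. A waveform is *single-beam* if its rank is at most one. A single-beam waveform $\mathbf x^\circ$ is a *single-beam version* of $\mathbf x$ if

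$$B_{\mathbf x^\circ}=B_{\mathbf x}\ \text{ on }[-\pi/2,\pi/2],\qquad \mathbf v^\dagger(\varphi)\mathbf x^\circ=\mathbf v^\dagger(\varphi)\mathbf x. \tag{2}$$

**Lemma 1 (Spectral factorization).** *Every $\mathbf x$ has a single-beam version. Each version satisfies $\|\mathbf x^\circ\|_F=\|\mathbf x\|_F$, and one can be chosen as a Borel function of $\mathbf x$.*

*Proof.* As a function of $\psi\in[-\pi,\pi]$, the beampattern is a nonnegative trigonometric polynomial of degree at most $M-1$. Its constant term is $\|\mathbf x\|_F^2/M$, which gives the norm identity.

By the Fejér–Riesz theorem [13], such a function is the squared modulus of a polynomial in $e^{-j\psi}$ of degree at most $M-1$. Thus $B_{\mathbf x}(\theta)=|\mathbf v^\dagger(\theta)\mathbf w|^2$ for some $\mathbf w\in\mathbb C^M$. If $B_{\mathbf x}(\varphi)>0$, define the unit vector $\mathbf s\in\mathbb C^T$ by

$$\mathbf s^\dagger=\frac{\mathbf v^\dagger(\varphi)\mathbf x}{\mathbf v^\dagger(\varphi)\mathbf w}.$$

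Otherwise, let $\mathbf s$ be any unit vector. Then $\mathbf x^\circ=\mathbf w\mathbf s^\dagger$ satisfies (2).

The admissible pairs $(\mathbf x,\mathbf x^\circ)$ form a closed set with nonempty compact sections, so a Borel selection exists [14]. ∎

### C. Comparison of Likelihood Ratios

Fix $\mathbf x$ and abbreviate $B=B_{\mathbf x}$. Choose unit vectors $\mathbf c_\theta\in\mathbb C^T$ with $\mathbf x^\dagger\mathbf v(\theta)=\sqrt{B(\theta)}\,\mathbf c_\theta$, using a fixed unit vector where $B(\theta)=0$. The matched-filter output at angle $\theta$ is

$$\xi_\theta=\mathbf u^\dagger(\theta)\mathbf Y_{\rm s}\mathbf c_\theta.$$

Let $q_0$ and $q_1$ be the densities of $\mathbf Y_{\rm s}$ under $A=0$ and $A=1$, and let $\mathbb E_0$ denote expectation under $q_0$. Given $(\alpha,\theta)$, the likelihood ratio is $\exp\big(2\sqrt{B(\theta)}\operatorname{Re}(\alpha^*\xi_\theta)-|\alpha|^2B(\theta)\big)$. Averaging over $\alpha$ and $\Theta$ gives

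$$L_{\mathbf x}\triangleq\frac{q_1}{q_0}=\mathbb E_\Theta\big[\ell_{B(\Theta)}(|\xi_\Theta|^2)\big], \tag{3}$$

where

$$\ell_b(y)=\sum_{k\ge0}\pi_k(b)\frac{y^k}{k!},\qquad \pi_k(b)=\mathbb E\Big[e^{-b|\alpha|^2}\frac{(b|\alpha|^2)^k}{k!}\Big]. \tag{4}$$

Hence $0<\ell_b(y)\le e^y$ and $0\le\ell_b'(y)\le e^y$. We have $\ell_0\equiv1$, while all $\pi_k(b)$ are positive when $b>0$. For a Gaussian reflector,

$$\ell_b(y)=\frac1{1+t}\exp\Big(\frac{ty}{1+t}\Big),\qquad t=\gamma b. \tag{5}$$

Under $q_0$, the process $\xi$ is proper complex Gaussian with covariance

$$\mathbb E_0[\xi_\theta\xi_{\theta'}^*]=\rho(\theta,\theta')\,\kappa(\theta,\theta'),\qquad
\rho=\mathbf u^\dagger(\theta)\mathbf u(\theta'),\quad \kappa=\mathbf c_{\theta'}^\dagger\mathbf c_\theta. \tag{6}$$

Both kernels are positive semidefinite with unit diagonal. For $\mathbf x^\circ=\mathbf w\mathbf s^\dagger$, formula (3) holds with $\mathbf u^\dagger(\theta)\mathbf Y_{\rm s}\mathbf s$ in place of $\xi_\theta$, and this process has covariance $\rho$. Passing to a single beam therefore keeps the functions $\ell_{B(\theta)}$ and removes the factor $\kappa$.

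The following identity measures the effect of this change. It is a complex variant of Royen's computation [11] and is proved in Appendix A.

**Lemma 2 (Comparison identity).** *Let $\boldsymbol\eta\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ and $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Gamma)$ be independent vectors in $\mathbb C^n$, possibly degenerate. Put $U_i=|\eta_i|^2$, $V_i=|\xi_i|^2$, and $W_i=U_i+V_i$. If the functions $f_i:[0,\infty)\to[0,1]$ are nonincreasing with bounded continuous derivatives, then*

$$\mathbb E\prod_{i}f_i(U_i)-\mathbb E\prod_{i}f_i(V_i)
=\sum_{J\ne\emptyset}(\det\boldsymbol\Gamma_J-\det\boldsymbol\Sigma_J)\,
\mathbb E\Big[\prod_{i\in J}\big(-f_i'(W_i)\big)\prod_{i\notin J}f_i(W_i)\Big]. \tag{7}$$

**Theorem 1 (Single-beam dominance).** *In model (1), let $\mathbf x^\circ$ be a single-beam version of $\mathbf x$. For every $\lambda>0$,*

$$\mathbb E_0\big[e^{-\lambda L_{\mathbf x^\circ}}\big]\ \ge\ \mathbb E_0\big[e^{-\lambda L_{\mathbf x}}\big]. \tag{8}$$

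*If $P_\Theta$ has no atoms and $\operatorname{rank}(\mathbf x)\ge2$, the inequality is strict.*

*Proof.* Write $\mathbf x^\circ=\mathbf w\mathbf s^\dagger$ with $\|\mathbf s\|=1$. Let $\mathbf Z,\mathbf Z'$ be independent copies of $\mathbf Z_{\rm s}$, and set

$$U_\theta=|\mathbf u^\dagger(\theta)\mathbf Z'\mathbf s|^2,\qquad V_\theta=|\mathbf u^\dagger(\theta)\mathbf Z\mathbf c_\theta|^2,\qquad W_\theta=U_\theta+V_\theta .$$

Draw $\Theta_1,\Theta_2,\dots$ i.i.d. from $P_\Theta$, independently of $(\mathbf Z,\mathbf Z')$. For $S\in\{U,V,W\}$, define

$$L_n(S)=\frac1n\sum_{i=1}^n\ell_{B(\Theta_i)}(S_{\Theta_i}),\qquad L(S)=\mathbb E_\Theta\big[\ell_{B(\Theta)}(S_\Theta)\big].$$

Given $(\mathbf Z,\mathbf Z')$, the summands are i.i.d. and at most $\exp(\|\mathbf Z\|_F^2+\|\mathbf Z'\|_F^2)$. Thus $L_n(S)\to L(S)<\infty$ almost surely. Moreover, $L(U)$ and $L(V)$ have the laws of $L_{\mathbf x^\circ}$ and $L_{\mathbf x}$ under $q_0$.

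Condition on the angles and apply Lemma 2 with

$$\boldsymbol\Sigma=[\rho(\Theta_i,\Theta_k)],\qquad \boldsymbol\Gamma=\boldsymbol\Sigma\odot[\kappa(\Theta_i,\Theta_k)],\qquad f_i=\exp\Big(-\frac\lambda n\ell_{B(\Theta_i)}\Big).$$

The derivative $f_i'$ is bounded. It vanishes if $B(\Theta_i)=0$. Otherwise, (4) gives $|f_i'(y)|\le\frac\lambda n\exp\big(y-\frac{\lambda}{2n}\pi_2(B(\Theta_i))\,y^2\big)$.

Oppenheim's inequality [12] states that $\det(\mathbf P\odot\mathbf Q)\ge\det(\mathbf P)\prod_iQ_{ii}$ for positive semidefinite $\mathbf P$ and $\mathbf Q$. Every term on the right of (7) is therefore nonnegative. For $J=\{i,k\}$, the coefficient is $\Delta(\Theta_i,\Theta_k)$, where

$$\Delta=|\rho|^2(1-|\kappa|^2).$$

Keep only these $\binom n2$ terms and average over the angles. Exchangeability gives

$$\mathbb Ee^{-\lambda L_n(U)}-\mathbb Ee^{-\lambda L_n(V)}\ge\frac{(n-1)\lambda^2}{2n}\,
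\mathbb E\Big[\Delta(\Theta_1,\Theta_2)\,e^{-\lambda L_n(W)}\prod_{i=1}^2\ell'_{B(\Theta_i)}(W_{\Theta_i})\Big].$$

Let $n\to\infty$, using bounded convergence on the left and Fatou's lemma on the right:

$$\mathbb E_0e^{-\lambda L_{\mathbf x^\circ}}-\mathbb E_0e^{-\lambda L_{\mathbf x}}\ge\frac{\lambda^2}{2}\,
\mathbb E\Big[\Delta(\Theta_1,\Theta_2)\,e^{-\lambda L(W)}\prod_{i=1}^2\ell'_{B(\Theta_i)}(W_{\Theta_i})\Big]. \tag{9}$$

This proves (8).

The integrand in (9) is positive whenever $(\Theta_1,\Theta_2)$ is not a zero of

$$B(\theta)B(\theta')\Delta(\theta,\theta')=|\rho(\theta,\theta')|^2\Big(B(\theta)B(\theta')-|\mathbf v^\dagger(\theta)\mathbf x\mathbf x^\dagger\mathbf v(\theta')|^2\Big).$$

Both factors on the right are trigonometric polynomials in $(\psi,\psi')$. The first equals one on the diagonal. If $\operatorname{rank}(\mathbf x)\ge2$, the second is not identically zero, because the vectors $\mathbf x^\dagger\mathbf v(\theta)$ span a space of dimension $\operatorname{rank}(\mathbf x)$.

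The product is then a nonzero trigonometric polynomial. For all but finitely many $\psi$, it has finitely many zeros in $\psi'$. If $P_\Theta$ has no atoms, its zero set has probability zero, and the right side of (9) is positive. ∎

Let $\mathcal M$ be the class of functions $\Phi:(0,\infty)\to\mathbb R$ with completely monotone second derivative, that is,

$$\Phi''(y)=\int_{[0,\infty)}e^{-\lambda y}\,\nu(d\lambda)$$

for a positive measure $\nu$. The associated divergence is $D_\Phi(\mathbf x)=\mathbb E_0[\Phi(L_{\mathbf x})]-\Phi(1)\in[0,\infty]$.

The functions $(y+a)^{-r}$, with $a,r\ge0$, are completely monotone, and so are their products. With $\bar p=1-p$, the class therefore covers the following quantities.

| $D_\Phi(\mathbf x)$ | $\Phi(y)$ | $\Phi''(y)$ |
|---|---|---|
| $I_{\rm s}(\mathbf x)$ | $py\ln y-(\bar p+py)\ln(\bar p+py)$ | $p\bar p/[y(\bar p+py)]$ |
| $p\bar p-\operatorname{MMSE}(A\mid\mathbf Y_{\rm s},\mathbf X=\mathbf x)$ | $-p\bar p\,y/(\bar p+py)$ | $2p^2\bar p^2/(\bar p+py)^3$ |
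| $D(q_1\Vert q_0)$ | $y\ln y$ | $1/y$ |
| $D(q_0\Vert q_1)$ | $-\ln y$ | $1/y^2$ |
| $1-\int q_1^aq_0^{1-a}$, $0<a<1$ | $-y^a$ | $a(1-a)y^{a-2}$ |
| $\chi^2(q_1\Vert q_0)$ | $(y-1)^2$ | $2$ |

**Corollary 1 (Information and divergences).** *For every $\Phi\in\mathcal M$, we have $D_\Phi(\mathbf x^\circ)\ge D_\Phi(\mathbf x)$. In particular,*

$$I_{\rm s}(\mathbf x^\circ)\ge I_{\rm s}(\mathbf x).$$

*The inequality is strict if $P_\Theta$ has no atoms, $\operatorname{rank}(\mathbf x)\ge2$, $\Phi''$ is not constant, and $D_\Phi(\mathbf x)<\infty$.*

*Proof.* Put $k_\lambda(y)=\int_1^y(y-z)e^{-\lambda z}\,dz\ge0$. Since $\mathbb E_0L_{\mathbf x}=1$, Taylor's formula and Tonelli's theorem give

$$D_\Phi(\mathbf x)=\int\mathbb E_0[k_\lambda(L_{\mathbf x})]\,\nu(d\lambda).$$

For $\lambda>0$, the integrand equals $\lambda^{-2}(\mathbb E_0e^{-\lambda L_{\mathbf x}}-e^{-\lambda})$, so Theorem 1 applies. The weak inequality extends to $\lambda=0$ because $k_\lambda\uparrow k_0$ as $\lambda\downarrow0$. If $\Phi''$ is not constant, then $\nu((0,\infty))>0$, which gives strictness. ∎

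### D. ISAC Regions

A sensing criterion $\mathsf D$ generates the region

$$\overline{\operatorname{conv}}\bigcup_{P_{\mathbf X}\in\mathcal F}\big\{(R,D):R\le R(P_{\mathbf X}),\ D\ge\mathsf D(P_{\mathbf X})\big\}. \tag{10}$$

We consider three criteria:

$$\mathsf D_{\rm RDB}=\mathbb E\big[H_2^{-1}\big(H_2(p)-I_{\rm s}(\mathbf X)\big)\big],\qquad
\mathsf D_{\log}=H(A\mid\mathbf Y_{\rm s},\mathbf X),\qquad
\mathsf D_{\rm sq}=\operatorname{MMSE}(A\mid\mathbf Y_{\rm s},\mathbf X).$$

The first gives the RDB outer region of [1, Thm. 2] under Hamming loss, before any relaxation. The other two give the exact capacity–distortion regions for a receiver that reports a probability of occupancy under logarithmic or squared-error loss. An input law is *Pareto-optimal* if no law in $\mathcal F$ has at least the same rate and a strictly smaller value of $\mathsf D$.

**Theorem 2 (Optimal inputs are single-beam).** *In model (1), let $\mathsf D\in\{\mathsf D_{\rm RDB},\mathsf D_{\log},\mathsf D_{\rm sq}\}$. For every $P_{\mathbf X}\in\mathcal F$, the law of $\mathbf X^\circ$ lies in $\mathcal F$ and satisfies*

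$$R(P_{\mathbf X^\circ})=R(P_{\mathbf X}),\qquad \mathsf D(P_{\mathbf X^\circ})\le\mathsf D(P_{\mathbf X}).$$

*Hence (10) is unchanged when $\mathcal F$ is restricted to single-beam inputs. If $P_\Theta$ has no atoms, every Pareto-optimal input is single-beam almost surely.*

*Proof.* Lemma 1 gives $P_{\mathbf X^\circ}\in\mathcal F$. The rate depends only on the law of $\mathbf v^\dagger(\varphi)\mathbf X$, which is preserved by (2).

Each criterion is the mean of a bounded, strictly decreasing function of one of the first two quantities in the table. Corollary 1 gives the inequality. For non-atomic $P_\Theta$, it is strict whenever $\mathbb P[\operatorname{rank}(\mathbf X)\ge2]>0$. ∎

*Remark 1 (The benchmarks of [1]).* For $T\ge M\ge2$ and a power split $0<\beta<1$, the Gaussian and semi-unitary schemes of [1, Sec. IV-D] have rank $M$ almost surely. Under the uniform angle prior used there, their single-beam versions strictly improve all three criteria at the same rate and power. The beamformer $\mathbf w$ may depend on the transmitted block. Per-antenna powers are generally not preserved.

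## III. Size and Cost of the Single-Beam Gain

### A. Isotropic Illumination

Suppose $T\ge M$ and $\mathbf x_M\mathbf x_M^\dagger=b\mathbf I_M$. The beampattern is the constant $b$. A single-beam version $\mathbf x_M^\circ$ is obtained by sending all the energy from one antenna. Let $P_e(\mathbf x)$ denote the minimum occupancy error probability for the waveform $\mathbf x$.

**Proposition 1 (Unbounded gain).** *Fix $b>0$, $N_{\rm s}$, the law of $\alpha$, and a non-atomic $P_\Theta$. As $M\to\infty$,*

$$I_{\rm s}(\mathbf x_M)\to0,\qquad P_e(\mathbf x_M)\to\min(p,\bar p).$$

*In contrast, $I_{\rm s}(\mathbf x_M^\circ)>0$ and $P_e(\mathbf x_M^\circ)$ do not depend on $M$.*

*Proof.* By (3) and (6), the law of $L_{\mathbf x_M^\circ}$ under $q_0$ is nondegenerate and does not involve $M$.

For $\mathbf x_M$, we have $\kappa(\theta,\theta')=\mathbf v^\dagger(\theta')\mathbf v(\theta)\to0$ for $P_\Theta\otimes P_\Theta$-almost every pair. For such pairs, $(\xi_\theta,\xi_{\theta'})$ converges in law under $q_0$ to an independent pair. Put $g=\min(\ell_b,K)$. By bounded convergence, the variance of $\mathbb E_\Theta[g(|\xi_\Theta|^2)]$ tends to zero. Therefore

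$$\limsup_{M\to\infty}\mathbb E_0|L_{\mathbf x_M}-1|\le2\int_0^\infty(\ell_b(y)-K)_+\,e^{-y}dy .$$

Letting $K\to\infty$ shows that the total variation between $q_1$ and $q_0$ vanishes. Both limits follow. ∎

The gain is also visible for small arrays. For a Gaussian reflector with a flat beampattern and $t=\gamma b<1$, a Gaussian integral gives

$$\chi^2(q_1\Vert q_0)=\mathbb E\big[(1-t^2|\rho\kappa|^2)^{-1}\big]-1,$$

where the kernels are evaluated at two independent angles. Take $M=N_{\rm s}=4$ and $\sin\Theta$ uniform on $[-1,1]$. Then $\mathbb E|\rho\kappa|^2$ equals $1/4$ for the single beam and $11/64$ for $\mathbf x_4$. As $t\to0$, the single beam multiplies the divergence by $16/11$.

### B. Detection versus Localization

**Proposition 2 (Conservation law).** *The sum*

$$D(q_1\Vert q_0)+I(\Theta;\mathbf Y_{\rm s}\mid A=1,\mathbf X=\mathbf x)$$

*is finite and depends on $\mathbf x$ only through $B_{\mathbf x}$. Among waveforms with a given beampattern, single beams therefore minimize the information about the angle. If $P_\Theta$ has no atoms, they are the only minimizers.*

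*Proof.* Let $q_{1,\theta}$ be the occupied-state density given $\Theta=\theta$. The sum equals $\mathbb E_\Theta D(q_{1,\Theta}\Vert q_0)$. With $b=B_{\mathbf x}(\theta)$,

$$D(q_{1,\theta}\Vert q_0)=\int_0^\infty\ell_b(y)\ln\ell_b(y)\,e^{-y}dy\le\gamma b,$$

where the bound follows from convexity of the divergence. Now apply Corollary 1. ∎

At a fixed beampattern, every nat of angle information gained from the virtual aperture is thus lost from the detection divergence.

## IV. Error Probability

### A. Finite Sensing SNR

The minimum error probability is $P_e(\mathbf x)=\mathbb E_0[\min(pL_{\mathbf x},\bar p)]$. The function involved has a corner, so Corollary 1 does not apply directly.

**Theorem 3 (Hamming loss).** *In model (1), every waveform satisfies*

$$P_e(\mathbf x^\circ)\le\frac{e}{e-1}\,P_e(\mathbf x).$$

*If $N_{\rm s}=1$, then $P_e(\mathbf x^\circ)\le P_e(\mathbf x)$, and single-beam inputs generate the whole capacity–distortion region under Hamming loss.*

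*Proof.* For $z\ge0$,

$$(1-e^{-1})\min(z,1)\le1-e^{-z}\le\min(z,1).$$

The first claim follows from (8) with $\lambda=p/\bar p$.

For $N_{\rm s}=1$, we use the classical comonotonic bound [15]. Under $q_0$, we have $L_{\mathbf x^\circ}=g(U)$, where $U\sim\operatorname{Exp}(1)$ and $g(y)=\mathbb E_\Theta[\ell_{B(\Theta)}(y)]$. The claim is trivial if $B(\Theta)=0$ almost surely. Otherwise, $g$ is continuous, increasing, and unbounded.

Put $\tau=\bar p/p$, so that $P_e(\mathbf x)=p-p\,\mathbb E_0(L_{\mathbf x}-\tau)_+$. If $\tau\le g(0)$, both likelihood ratios are at least $\tau$, and the error probabilities agree. Otherwise, $\tau=g(r)$ for some $r>0$, and

$$(L_{\mathbf x}-\tau)_+\le\mathbb E_\Theta\Big[\big(\ell_{B(\Theta)}(|\xi_\Theta|^2)-\ell_{B(\Theta)}(r)\big)_+\Big].$$

For $\mathbf x^\circ$ this is an equality, since all nonzero differences have the sign of $U-r$. Each $|\xi_\theta|^2$ is $\operatorname{Exp}(1)$ under $q_0$, so the right side has the same mean for both waveforms. The statement about the region follows as in Theorem 2. ∎

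### B. High-Sensing-SNR Tradeoff

Let $C=\sup_{\mathcal F}R(P_{\mathbf X})$. For $R<C$, define

$$D_\gamma(R)=\inf\mathbb E[P_e(\mathbf X)],\qquad G(R)=\inf\mathbb E\Big[\frac1{B_{\mathbf X}(\Theta)}\Big],$$

where both infima run over $P_{\mathbf X}\in\mathcal F$ with $R(P_{\mathbf X})\ge R$. Let $D_\gamma^\circ(R)$ be the first infimum restricted to single-beam inputs.

**Theorem 4 (Leading term of the tradeoff).** *Consider model (1) with a Gaussian reflector, and fix all parameters except $\gamma$. For $0\le R<C$, we have $0<G(R)<\infty$ and*

$$\lim_{\gamma\to\infty}\frac{\gamma}{\ln\gamma}D_\gamma(R)=\lim_{\gamma\to\infty}\frac{\gamma}{\ln\gamma}D^\circ_\gamma(R)=p\,G(R).$$

*Proof.* See Appendix B-A. ∎

*Remark 2 (The converses of [1]).* Let $p=1/2$ and $R<C$. The rate bound of [1, Thm. 3] admits $R$ with some positive definite covariance $\mathbf Q$. The overlap term there satisfies $\zeta(\mathbf Q)\le2/\sqrt{\gamma\lambda_{\min}(\mathbf Q)}$, and both sensing bounds are at most $\zeta(\mathbf Q)^2/2$. The covariance-based RDB and total-variation converses are thus $O(1/\gamma)$. They fall below the true error probability by a factor of order at least $\ln\gamma$.

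*Remark 3 (Role of the array).* The transmit geometry cannot be arbitrary. Take a Gaussian reflector, $N_{\rm s}=1$, and $M=T=2$. Let $\mathbf v(\Theta)$ instead be uniform on the unit sphere of $\mathbb C^2$, as for an unknown polarization. For $\mathbf x=\mathbf I_2$, an energy detector as in Appendix B-A gives $P_e=O(\ln\gamma/\gamma)$. For any fixed single-beam $\mathbf x$, the variable $B_{\mathbf x}(\Theta)$ is uniform on $[0,\|\mathbf x\|_F^2]$. Bound (13) below, with $\delta\downarrow0$, then gives $\gamma P_e/\ln\gamma\to\infty$.

### C. Low-Sensing-SNR Behavior

The factor $e/(e-1)$ is uninformative when the error probability is close to $1/2$. In that regime, the slopes can be compared directly.

**Proposition 3 (Low-SNR slope).** *For a Gaussian reflector, $p=1/2$, and fixed $\mathbf x$, the limit*

$$S(\mathbf x)=\lim_{\gamma\to0}\frac{1/2-P_e(\mathbf x)}{\gamma}$$

*exists and satisfies $S(\mathbf x^\circ)\ge S(\mathbf x)$.*

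*Proof.* See Appendix B-B. ∎

## V. Conclusion

In the ULA occupancy model with one LoS user and a sum-power constraint, one beam can reproduce both the beampattern of any waveform and the signal it delivers to the user. Additional streams only decorrelate the matched-filter outputs across angles. This cannot reduce the information about the angle and cannot increase the information about occupancy. Single-beam inputs therefore generate the RDB region and the exact regions under logarithmic and squared-error loss.

We have not determined whether $P_e(\mathbf x^\circ)\le P_e(\mathbf x)$ always holds for $N_{\rm s}\ge2$. Proving this for every $p$ is equivalent to strengthening (8) to the convex order.

## Appendix A. Proof of the Comparison Identity

Both sides of (7) are linear in each $f_i$. First take $f_i(y)=e^{-\lambda_iy}$ with $\lambda_i\ge0$, and put $\boldsymbol\Lambda=\operatorname{diag}(\lambda_i)$. The complex Gaussian integral gives $\mathbb Ee^{-\sum_i\lambda_iU_i}=1/P_{\boldsymbol\Sigma}$, where

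$$P_{\boldsymbol\Sigma}=\det(\mathbf I+\boldsymbol\Lambda\boldsymbol\Sigma)=1+\sum_{J\neq\emptyset}\det(\boldsymbol\Sigma_J)\prod_{i\in J}\lambda_i .$$

The same formula holds for $V$ with $\boldsymbol\Gamma$. By independence, $\mathbb Ee^{-\sum_i\lambda_iW_i}=1/(P_{\boldsymbol\Sigma}P_{\boldsymbol\Gamma})$. For exponentials, (7) is therefore the identity

$$\frac1{P_{\boldsymbol\Sigma}}-\frac1{P_{\boldsymbol\Gamma}}=\frac{P_{\boldsymbol\Gamma}-P_{\boldsymbol\Sigma}}{P_{\boldsymbol\Sigma}P_{\boldsymbol\Gamma}} .$$

By multilinearity, (7) holds whenever each $f_i$ is a polynomial in $e^{-y}$.

Next suppose that $f'$ is continuous with compact support. Then $e^yf'(y)$ is a continuous function of $e^{-y}\in[0,1]$. Choose polynomials $g_k$ such that $g_k(e^{-y})\to e^yf'(y)$ uniformly. The functions

$$f(0)+\int_0^ye^{-z}g_k(e^{-z})\,dz$$

are polynomials in $e^{-y}$. They converge uniformly to $f$, and their derivatives converge uniformly to $f'$. Thus (7) holds when every $f_i'$ is continuous with compact support.

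Finally, let $f$ be as in the lemma. Choose continuous, compactly supported $\chi_k$ with $0\le\chi_k\le1$ and $\chi_k=1$ on $[0,k]$. The functions $f(0)+\int_0^y\chi_kf'$ take values in $[0,1]$, have uniformly bounded derivatives, and agree with $f$ on $[0,k]$. Bounded convergence completes the proof. ∎

## Appendix B. Proofs of the Asymptotic Results

### A. High Sensing SNR

Since $B_{\mathbf X}(\Theta)\le\|\mathbf X\|_F^2$, Jensen's inequality gives $G(R)\ge1/\mathcal E$.

*Step 1: Filling the nulls.* Let $P_{\mathbf X}\in\mathcal F$ have rate at least $R$. Fix $0<\epsilon<1$, and put $b_0=\mathcal E/M$ and $\mathbf r=\mathbf v^\dagger(\varphi)\mathbf X$.

The construction of Lemma 1 gives a single-beam $\mathbf X_\epsilon$, Borel in $\mathbf X$, with beampattern $(1-\epsilon)B_{\mathbf X}+\epsilon b_0$. Its temporal factor can be chosen so that $\mathbf r$ is a nonnegative multiple of $\mathbf r_\epsilon=\mathbf v^\dagger(\varphi)\mathbf X_\epsilon$. The constant term of the beampattern shows that $P_{\mathbf X_\epsilon}\in\mathcal F$. Also,

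$$\mathbb E\|\mathbf r-\mathbf r_\epsilon\|^2\le\mathbb E\big|\|\mathbf r\|^2-\|\mathbf r_\epsilon\|^2\big|\le2\epsilon\mathcal E .$$

The user's sufficient statistic is $\alpha_{\rm c}\mathbf r+\mathbf N$, with $\mathbf N\sim\mathcal{CN}(\mathbf 0,\sigma_{\rm c}^2\mathbf I_T)$. Using independent copies $\mathbf N_1,\mathbf N_2$ of $\mathbf N$, write it as the sum of

$$\alpha_{\rm c}\mathbf r_\epsilon+(1-\sqrt\epsilon)^{1/2}\mathbf N_1\qquad\text{and}\qquad\alpha_{\rm c}(\mathbf r-\mathbf r_\epsilon)+\epsilon^{1/4}\mathbf N_2 .$$

These terms are conditionally independent given $(\mathbf X,\alpha_{\rm c})$. Hence $TR(P_{\mathbf X})$ is at most the sum of their mutual informations with $\mathbf X$, given $\alpha_{\rm c}$.

Gaussian-channel mutual information is concave in the SNR [16] and vanishes at zero SNR. It is also at most the mean signal energy divided by the noise variance. Consequently,

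$$TR(P_{\mathbf X})\le\frac{TR(P_{\mathbf X_\epsilon})}{1-\sqrt\epsilon}+\frac{2\sqrt\epsilon\,\mathcal E}{\sigma_{\rm c}^2}.$$

Therefore

$$R(P_{\mathbf X_\epsilon})\ge R_\epsilon\triangleq(1-\sqrt\epsilon)\Big(R-\frac{2\sqrt\epsilon\,\mathcal E}{T\sigma_{\rm c}^2}\Big), \tag{11}$$

and so

$$G(R_\epsilon)\le\mathbb E\Big[\frac1{(1-\epsilon)B_{\mathbf X}(\Theta)+\epsilon b_0}\Big]\le\frac1{\epsilon b_0}. \tag{12}$$

This applies to every $R<C$, and $R_\epsilon\to R$ as $\epsilon\to0$. Since $G$ is nondecreasing, it is finite on $(-\infty,C)$. It is also convex, because the rate is concave in $P_{\mathbf X}$ while the power and the objective are linear. Thus $G$ is continuous on $(-\infty,C)$.

*Step 2: Converse.* Reveal $\Theta$ to the sensing receiver. The resulting error probability $P_{\rm k}(t)$ depends only on $t=\gamma B_{\mathbf X}(\Theta)$. It is nonincreasing in $t$, since the receiver can simulate a smaller $t$ by scaling its observation and adding noise.

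Put $\tau=\bar p/p$. By (5), for $t>0$ the Bayes test declares the room empty when

$$|\xi_\Theta|^2\le\frac{1+t}{t}\ln\big(\tau(1+t)\big).$$

Under $A=1$, the statistic is exponential with mean $1+t$. Counting only missed detections gives, as $t\to\infty$,

$$P_{\rm k}(t)\ge p\Big(1-e^{-\ln(\tau(1+t))/t}\Big)=(1+o(1))\,p\,\frac{\ln t}{t}.$$

For fixed $\delta>0$, it follows that

$$P_{\rm k}(\gamma b)\ge P_{\rm k}\big(\gamma(b+\delta)\big)\ge(1-o(1))\,\frac{p\ln(\gamma\delta)}{\gamma(b+\delta)} \tag{13}$$

as $\gamma\to\infty$, uniformly in $b\ge0$.

Take $\delta=\epsilon b_0/(1-\epsilon)$ and average (13). By (12), every admissible law of rate at least $R$ satisfies $\mathbb E[1/(B_{\mathbf X}(\Theta)+\delta)]\ge(1-\epsilon)G(R_\epsilon)$. Hence

$$\liminf_{\gamma\to\infty}\frac\gamma{\ln\gamma}D_\gamma(R)\ge p(1-\epsilon)G(R_\epsilon).$$

As $\epsilon\to0$, the right side tends to $pG(R)$.

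*Step 3: Achievability.* Fix an admissible law of rate at least $R$ with $\mathbb E[1/B_{\mathbf X}(\Theta)]<\infty$, and transmit $\mathbf X^\circ=\mathbf w\mathbf s^\dagger$. Declare the room occupied when

$$\|\mathbf Y_{\rm s}\mathbf s\|^2>h\triangleq\ln\gamma+N_{\rm s}\ln\ln\gamma .$$

The false-alarm probability is $e^{-h}\sum_{k<N_{\rm s}}h^k/k!=o(1/\gamma)$.

Under $A=1$, the statistic is at least $|\mathbf u^\dagger(\Theta)\mathbf Y_{\rm s}\mathbf s|^2$. Given $(\mathbf X,\Theta)$, this variable is exponential with mean $1+\gamma B_{\mathbf X}(\Theta)$. The miss probability is therefore at most $(h/\gamma)\,\mathbb E[1/B_{\mathbf X}(\Theta)]$.

Taking the infimum over input laws yields

$$\limsup_{\gamma\to\infty}\frac\gamma{\ln\gamma}D_\gamma^\circ(R)\le pG(R).$$

Since $D_\gamma(R)\le D_\gamma^\circ(R)$, the theorem follows. ∎

### B. Low Sensing SNR

For $p=1/2$, we have $1/2-P_e(\mathbf x)=\frac14\mathbb E_0|L_{\mathbf x}-1|$. The derivative of (5) with respect to $t$ equals $y-1$ at $t=0$. For $t\le1$, its absolute value is at most $(1+y)e^{y/2}$. Under $q_0$, we have $|\xi_\theta|^2\le\|\mathbf Z_{\rm s}\|_F^2$, so dominated convergence gives

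$$S(\mathbf x)=\tfrac14\,\mathbb E_0\Big|\mathbb E_\Theta\big[B(\Theta)(|\xi_\Theta|^2-1)\big]\Big|=\tfrac14\,\mathbb E\Big|\sum_i\mu_i(E_i-1)\Big|. \tag{14}$$

Here the $E_i$ are i.i.d. $\operatorname{Exp}(1)$, and the $\mu_i$ are the eigenvalues of

$$\mathbf K_{\mathbf x}=\mathbb E_\Theta\big[B(\Theta)\,(\mathbf c_\Theta^*\mathbf c_\Theta^{\mathsf T})\otimes\big(\mathbf u(\Theta)\mathbf u^\dagger(\Theta)\big)\big].$$

This matrix is a mixture of tensor products of positive semidefinite matrices. By the Nielsen–Kempe theorem [17], the eigenvalues of such a matrix are majorized by those of either partial trace, padded with zeros.

The partial trace over the first factor is $\mathbb E_\Theta[B(\Theta)\mathbf u(\Theta)\mathbf u^\dagger(\Theta)]$, which has the same nonzero eigenvalues as $\mathbf K_{\mathbf x^\circ}$. The last expression in (14) is symmetric and convex in $(\mu_i)$, hence Schur-convex. Thus $S(\mathbf x)\le S(\mathbf x^\circ)$. ∎

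## References

[1] M. Bakhshizadeh Mohajer, A. Dytso, D. Tuninetti, and L. Barletta, "A rate-distortion bound for integrated sensing and communication," arXiv preprint, Oct. 2025.

[2] Y. Xiong, F. Liu, Y. Cui, W. Yuan, T. X. Han, and G. Caire, "On the fundamental tradeoff of integrated sensing and communications under Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, pp. 5723–5751, 2023.

[3] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, pp. 1124–1146, 2024.

[4] J. Li and P. Stoica, "MIMO radar with colocated antennas," *IEEE Signal Process. Mag.*, vol. 24, no. 5, pp. 106–114, 2007.

[5] E. Karipidis, N. D. Sidiropoulos, and Z.-Q. Luo, "Far-field multicast beamforming for uniform linear antenna arrays," *IEEE Trans. Signal Process.*, vol. 55, no. 10, pp. 4916–4927, 2007.

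[6] H. Hua, J. Xu, and T. X. Han, "Optimal transmit beamforming for integrated sensing and communication," arXiv:2104.11871.

[7] K. M. Attiah and W. Yu, "How many simultaneous beamformers are needed for integrated sensing and communications?" arXiv:2507.14982.

[8] M. Soltani and M. F. Flanagan, "Array rotation in near-field ISAC: Communication, detection, and estimation under low-complexity transmit architectures," arXiv:2610.31136.

[9] "Optimal stochastic waveform for MIMO detection," arXiv:2612.23188.

[10] Z. Šidák, "On multivariate normal probabilities of rectangles: Their dependence on correlations," *Ann. Math. Statist.*, vol. 39, pp. 1425–1434, 1968.

[11] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, pp. 139–145, 2014.

[12] A. Oppenheim, "Inequalities connected with definite Hermitian forms," *J. London Math. Soc.*, vol. 5, pp. 114–119, 1930.

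[13] L. Fejér, "Über trigonometrische Polynome," *J. Reine Angew. Math.*, vol. 146, pp. 53–82, 1916.

[14] K. Kuratowski and C. Ryll-Nardzewski, "A general theorem on selectors," *Bull. Acad. Polon. Sci.*, vol. 13, pp. 397–403, 1965.

[15] I. Meilijson and A. Nádas, "Convex majorization with an application to the length of critical paths," *J. Appl. Probab.*, vol. 16, pp. 671–677, 1979.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, pp. 1261–1282, 2005.

[17] M. A. Nielsen and J. Kempe, "Separable states are more disordered globally than locally," *Phys. Rev. Lett.*, vol. 86, pp. 5184–5187, 2001.
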